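# A Short Convergence Proof for Practical Variance-Reduction Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang, Zhang, Su and Carin (2017) stated a mean square error bound for a variance-reduction sampler, vrSG-MCMC, with an integrator of any order $K$. We give a short, self-contained analysis that applies one elementary martingale inequality to epochs and then to single steps. The stated bound is false in full generality, and we prove it for every $K$ with one additional term. For a fixed update interval, this term can be dropped when $K=1$, and also when $K=2$ and the old gradient uses all the data. Gaussian examples show that the original bound fails for all higher orders. On bounded time horizons we recover the original bound for every order and update interval.

## 1 Introduction

Stochastic gradient MCMC (SG-MCMC) samples a posterior by simulating a diffusion whose drift is estimated from minibatches. Dubey et al. (2016) reduced the resulting noise with an old gradient computed on the whole data set. The vrSG-MCMC algorithm of Chen et al. (2017) computes the old gradient on a large minibatch instead, and refreshes it every $m$ iterations. Its analysis expands the gradient noise into three double sums and imports two results: an estimate for stale gradients (Chen et al. 2016) and a general convergence theorem (Chen, Ding and Carin 2015).

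We consider two questions: *i*) can the convergence bound be proved directly, without these ingredients? and *ii*) for which integrators is it true? For (*i*), we give a proof that needs only Taylor's formula and the orthogonality of martingale differences. For (*ii*), we identify a missing term and show by example that it is needed.

To fix notation, let $\bar\phi$ be the posterior average of a test function $\phi$. Let $\hat\phi_L=\frac1L\sum_{l=1}^L\phi(x_l)$ be its average over $L$ samples generated with stepsize $h\le1$. The mean square error (MSE) is $\mathbb E(\hat\phi_L-\bar\phi)^2$.

The idea of the proof is to average out the current minibatch first. Within an epoch, the remaining effect of gradient noise is then a single smooth function of the state. This function is almost centered when the epoch starts, and its mean moves by $O(h)$ per step. The full argument is in Appendix C.

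## 2 Preliminaries

Given data $d_1,\dots,d_N$, let $U(\theta)$ be the negative log-posterior and $\alpha_i(\theta)=\nabla_\theta\log p(d_i\mid\theta)$. An SG-MCMC algorithm discretizes a diffusion
$$dx_t=F(x_t)\,dt+g(x_t)\,dw_t,\qquad \mathcal Lf=F\cdot\nabla f+\tfrac12\,gg^T:\nabla^2f,$$
whose state $x$ contains $\theta$. The gradient enters $F$ through a term $-Q(x)\nabla U(\theta)$, for a matrix $Q$ (Ma, Chen and Fox 2015). An error $\xi$ in $-\nabla U$ therefore changes the generator to $\mathcal L+\xi\cdot D$, where $D=Q^T\nabla$. For Langevin dynamics, $D=\nabla_\theta$.

Appendix A states the assumptions: a regular solution of the Poisson equation $\mathcal L\psi=\phi-\bar\phi$, bounded moments, Lipschitz gradients and a $K$th-order integrator. Constants $C$ are independent of $h$, $L$, $m$ and the minibatch sizes. As in Chen et al. (2017), they may depend on $\phi$, $K$ and the model, including $N$.

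We write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. Our main tool is the following standard fact.

**Lemma 1.** *Let $(\mathcal H_j)$ be a filtration, and let $Y_j$ be square-integrable, $\mathcal H_{j+1}$-measurable random vectors. Then*
$$\Big\|\sum_jY_j\Big\|\le\Big(\sum_j\|Y_j\|^2\Big)^{1/2}+\sum_j\big\|\mathbb E[Y_j\mid\mathcal H_j]\big\|.$$

*Proof.* The vectors $Y_j-\mathbb E[Y_j\mid\mathcal H_j]$ are orthogonal and have norms at most $\|Y_j\|$. Apply the triangle inequality. ∎

## 3 Variance-Reduction SG-MCMC

### 3.1 The noise of a minibatch

For a set $B$ of $n$ indices, define the gradient error, and the dispersion of the gradients, by
$$e_B(\theta)=\frac Nn\sum_{i\in B}\alpha_i(\theta)-\sum_{i=1}^N\alpha_i(\theta),\qquad S(\theta)=\frac N{N-1}\sum_{i=1}^N|\alpha_i(\theta)-\bar\alpha(\theta)|^2,$$
where $\bar\alpha=\frac1N\sum_i\alpha_i$. They are related by the classical formula for sampling without replacement (Cochran 1977).

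**Lemma 2.** *If $B$ is uniform among sets of size $n$, then $\mathbb Ee_B(\theta)=0$ and $\mathbb E|e_B(\theta)|^2=(N/n-1)S(\theta)$.*

### 3.2 The algorithm

Fix $n_2<n_1\le N$. An *epoch* is a block of $m$ iterations. Throughout, $s=m\lfloor l/m\rfloor$ is the start of the epoch containing $l$.

**Algorithm 1** (vrSG-MCMC; Chen et al. 2017). For $l=0,\dots,L-1$:

1. If $l=s$, draw a uniform set $\pi_s$ of $n_1$ indices.
2. Draw a uniform set $B_l$ of $n_2$ indices.
3. Obtain $x_{l+1}$ from $x_l$ by one integrator step, replacing $-\nabla U(\theta)$ with
$$\nabla\log p(\theta)+\frac N{n_1}\sum_{i\in\pi_s}\alpha_i(\theta_s)+\frac N{n_2}\sum_{i\in B_l}\big(\alpha_i(\theta)-\alpha_i(\theta_s)\big).$$

The error of this gradient is $\xi_{s,B_l}(\theta)$, where
$$\xi_{s,B}(\theta)=\eta_s+e_B(\theta)-e_B(\theta_s),\qquad \eta_s=e_{\pi_s}(\theta_s).\tag{1}$$
Two properties drive the analysis: $\xi_{s,B}$ averages to $\eta_s$ over $B$, and it equals $\eta_s$ at $\theta=\theta_s$. We abbreviate $\xi_l=\xi_{s,B_l}(\theta_l)$.

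### 3.3 Comparison with the existing bound

The main theorem of Chen et al. (2017) asserts that
$$\mathbb E(\hat\phi_L-\bar\phi)^2\le C\Big(\frac{A_M}L+\frac1{Lh}+h^{2K}+\frac{mh}L-\frac{\lambda_M}L\Big)\tag{2}$$
and that $\lambda_l>0$. Here $A_M=\max_lA_l$, $\lambda_M=\min_l\lambda_l$, and
$$A_l=\Big(\frac N{n_2}-1\Big)\mathbb ES(\theta_l),\qquad\lambda_l=\Big(\frac N{n_2}-\frac N{n_1}\Big)\mathbb ES(\theta_s).\tag{3}$$
Appendix D matches (3) with the double sums in that paper, whose displayed formula for $\lambda_l$ contains misprints.

Their argument computes $\mathbb E|\xi_l|^2$ and inserts it into an MSE bound for standard SG-MCMC. That bound treats the errors at different steps as uncorrelated, whereas all errors in an epoch share $\eta_s$. It also omits the bias caused by gradient noise. We therefore estimate the MSE directly.

### 3.4 Convergence rate

We first recover the reduction in gradient variance claimed by Chen et al. (2017).

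**Lemma 3.** *Under Assumptions 1 and 2,*
$$\mathbb E|\eta_s|^2=A_s-\lambda_l,\qquad 0\le\mathbb E|\xi_l|^2-(A_s-\lambda_l)\le Cmh.$$
*In particular, $A_M-\lambda_M\ge0$ and $\mathbb E|\xi_l|^2\le A_M-\lambda_M+Cmh$. Moreover $\lambda_l>0$, unless $\alpha_1(\theta_s)=\dots=\alpha_N(\theta_s)$ almost surely, in which case $\lambda_l=0$.*

The exception does occur, for example when all data points coincide. Our main theorem is the following.

**Theorem 4.** *Under Assumptions 1 and 2, put*
$$\kappa=h+\max_s\big(\mathbb E|\eta_s|^4\big)^{1/4},\qquad\varepsilon=\kappa\min\{1,mh\}.$$
*For all $m$, $L$ and $h\le 1$, vrSG-MCMC with a $K$th-order integrator satisfies*
$$\mathbb E(\hat\phi_L-\bar\phi)^2\le C\Big(\frac1{Lh}+h^{2K}+\varepsilon^2\Big).$$

Note that $\kappa\le C$ always, and that $\kappa=h$ when $n_1=N$.

**Corollary 5.** *Bound (2) always holds with $\varepsilon^2$ added inside the parentheses. It holds unchanged in each of the following cases:*

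1. *$K=1$ and $m$ is bounded.*
2. *$n_1=N$, and either $K=1$ with $m$ arbitrary, or $K=2$ with $m$ bounded.*
3. *$K$ and $m$ are arbitrary and $Lh\min\{1,mh\}^2$ is bounded. This includes every bounded time horizon $Lh$.*

*The constant may depend on the bound assumed in each case.*

**Remark 1.** In these cases Theorem 4 is at least as strong as (2), since it omits the nonnegative term $(A_M-\lambda_M+mh)/L$. For fixed $m$, that term is at most $C/(Lh)$ in any event.

**Remark 2.** For fixed $m$ and unrestricted $L$, the ranges of $K$ in cases 1 and 2 cannot be enlarged. Nor can the restriction on $m$ in case 1 be removed. See Section 5.

## 4 Related Work

The gradient estimator descends from SVRG (Johnson and Zhang 2013), which Dubey et al. (2016) adapted to Langevin dynamics. Splitting its error as in (1) is standard. Zou, Xu and Gu (2018) studied Langevin dynamics with a subsampled old gradient in Wasserstein distance. We know of no later proof of (2) itself.

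The Poisson equation method for numerical time averages comes from Mattingly, Stuart and Tretyakov (2010). Vollmer, Zygalakis and Teh (2016) and Chen, Ding and Carin (2015) extended it to stochastic gradients. Our telescoping sum and recursive treatment of higher-order terms follow these works.

That a mean moves by $O(mh)$ over $m$ steps is the idea behind the stale-gradient analysis of Chen et al. (2016), whose bound has a term analogous to $\varepsilon^2$. Comparing with the start of an epoch is also familiar from random reshuffling (Ying et al. 2018). Our simplification is to apply these ideas to one function that collects the gradient noise at all orders.

It is known that minibatching limits the benefit of high-order integrators. Franzese et al. (2021) used an exactly integrated Gaussian model to contradict the claims of Chen, Ding and Carin (2015), and our examples use the same device. Lu, Ye and Zhou (2025) proved MSE bounds for the UBU integrator with stochastic, SVRG and SAGA gradients. They use a discrete Poisson equation and derive its regularity from strong convexity. We assume regularity, as Chen et al. (2017) do, and treat general diffusions, arbitrary orders and a subsampled old gradient.

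## 5 Synthetic Examples

We test the bounds on Langevin dynamics with posterior $\mathcal N(0,1)$ and $\phi(\theta)=\theta^2$. The diffusion with a given stochastic gradient can then be integrated exactly, which gives an integrator of every order.

**Proposition 6.** *There are Gaussian models satisfying Assumptions 1 and 2, and constants $c>0$, with the following properties.*

*(a) For any given $n_2<n_1<N$, both the exact and the Euler integrator satisfy*
$$\liminf_{L\to\infty}\mathbb E(\hat\phi_L-\bar\phi)^2\ge c\min\{1,mh\}^2\quad\text{for all }m\text{ and all }h\le1.$$

*(b) For $n_1=N=2$ and $n_2=m=1$, the exact integrator satisfies*
$$\liminf_{L\to\infty}\mathbb E(\hat\phi_L-\bar\phi)^2\ge ch^4\quad\text{for all small }h.$$

As $L\to\infty$, the right side of (2) tends to $Ch^{2K}$. By (a), when $n_1<N$, bound (2) fails for every $K\ge2$, and for $K=1$ its constant must depend on $m$. Part (a) also shows that $\varepsilon^2$ has the correct dependence on $m$ and $h$ in this case. By (b), bound (2) fails for $K\ge3$ even when $n_1=N$.

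## 6 Conclusion

The convergence of vrSG-MCMC follows from martingale orthogonality on two time scales. For a fixed update interval, this proves the bound of Chen et al. (2017) for exactly those integrator orders at which it holds in general. For the other orders, the same proof supplies a corrected bound.

## Appendix A. Basic Setup

For a random variable $X$, we write $X=O(a)$ if $(\mathbb E|X|^p)^{1/p}\le C_pa$ for every $p\ge1$, uniformly over the iterations and the algorithm parameters under consideration. Such bounds multiply, by Hölder's inequality, and are preserved by conditional expectation.

Let $\mathcal F_l$ be the history up to $x_l$, before iteration $l$ draws any minibatch. Let $\mathcal F_l^+$ also contain $\pi_s$, and let $\mathcal G_l$ contain $B_l$ as well. Thus $\mathcal F_l\subseteq\mathcal F_l^+\subseteq\mathcal G_l\subseteq\mathcal F_{l+1}$. The set $\pi_s$ is uniform given $\mathcal F_s$, and $B_l$ is uniform given $\mathcal F_l^+$. Put $\mathcal L_{s,B}=\mathcal L+\xi_{s,B}\cdot D$.

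**Assumption 1.** The equation $\mathcal L\psi=\phi-\bar\phi$ has a solution, and there is a function $\mathcal V\ge1$ such that:

- $\psi$ with its derivatives up to order $2K+2$, and $F,g,Q,\alpha_i$ with their derivatives up to order $2K$, are bounded by $C\mathcal V^p$ for some $p$;
- $\mathcal V(x_l)=O(1)$;
- $\mathcal V(tx+(1-t)y)\le C(\mathcal V(x)+\mathcal V(y))$ for $0\le t\le1$.

In addition, the full and minibatch gradients are Lipschitz.

For $K=1$, the condition on $\psi$ is that of Chen et al. (2017). We have made explicit the range of moments, the regularity of the coefficients, which they describe in words, and the derivatives that an expansion of order $K$ requires.

**Assumption 2** ($K$th-order integrator). The expansion
$$\mathbb E[f(x_{l+1})\mid\mathcal G_l]=\sum_{k=0}^q\frac{h^k}{k!}\mathcal L_{s,B_l}^kf(x_l)+O(h^{q+1})\tag{4}$$
holds for $f=\mathcal L^{K-q}\psi$, $1\le q\le K$. It also holds with $q=1$ for $f(x)=x-x_l$ and $f(x)=|x-x_l|^4$.

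This is the expansion by which Chen, Ding and Carin (2015, Section 3.1) express the order of an integrator, restricted to the functions we need. For the last two functions it gives
$$\mathbb E[x_{l+1}-x_l\mid\mathcal G_l]=O(h),\qquad\mathbb E\big[|x_{l+1}-x_l|^4\mid\mathcal G_l\big]=O(h^2).\tag{5}$$

## Appendix B. Proofs of the Variance Results

**Proof of Lemma 2.** Put $v_i=\alpha_i-\bar\alpha$. Then $e_B=\frac Nn\sum_{i\in B}v_i$, which has mean zero. Since $\sum_{i\ne j}v_i\cdot v_j=-\sum_i|v_i|^2$,
$$\mathbb E|e_B|^2=\frac{N^2}{n^2}\Big(\frac nN-\frac{n(n-1)}{N(N-1)}\Big)\sum_i|v_i|^2=\Big(\frac Nn-1\Big)S.\qquad∎$$

**Proof of Lemma 3.** By Lemma 2 and (3), $\mathbb E|\eta_s|^2=(N/n_1-1)\mathbb ES(\theta_s)=A_s-\lambda_l$. The difference $\delta_l=\xi_l-\eta_s$ is centered given $\mathcal F_l^+$, so $\|\xi_l\|^2=\|\eta_s\|^2+\|\delta_l\|^2$.

If $mh>1$, then $\|\delta_l\|^2\le C\le Cmh$. If $mh\le1$, the Lipschitz condition, Lemma 1 and (5) give
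$$\|\delta_l\|\le C\|x_l-x_s\|\le C(\sqrt{mh}+mh)\le C\sqrt{mh}.$$
Finally, $S\ge0$, with equality exactly when all the $\alpha_i$ agree. Since $n_1>n_2$, this gives the claim about the sign of $\lambda_l$. ∎

## Appendix C. Proof of Theorem 4

We may assume $Lh\ge1$, since $\phi(x_l)-\bar\phi=O(1)$. Write $\langle u\rangle=\frac1L\sum_{l<L}u(x_l)$ and $R=(Lh)^{-1/2}+\varepsilon$. We prove, by induction on $q=1,\dots,K$, that
$$\|\langle\mathcal Lf\rangle\|\le C(R+h^q)\qquad\text{for }f=\mathcal L^{K-q}\psi.\tag{6}$$
The case $q=K$ gives the theorem, because $\hat\phi_L-\bar\phi=\langle\mathcal L\psi\rangle+O(1/L)$.

**Step 1: one function per epoch.** Let $\mathbb E_B$ denote the average over sets of size $n_2$. Define the $\mathcal F_s^+$-measurable function
$$H_s=\sum_{k=1}^q\frac{h^{k-1}}{k!}\,\mathbb E_B\big(\mathcal L_{s,B}^k-\mathcal L^k\big)f.$$
Its first term is $\eta_s\cdot Df$, and for $K=1$ there are no others. With $r_s=|\eta_s|+h$, we claim that for some $p$,
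$$|\nabla^iH_s(x)|\le Cr_s\mathcal V(x_s)^p\mathcal V(x)^p\qquad(i=0,1,2),\tag{7}$$
$$H_s(x_s)=\eta_s\cdot Df(x_s)+r_s\,O(h).\tag{8}$$

Bound (7) follows from Assumption 1, since $f$ has $2q+2$ controlled derivatives and every term after the first carries a factor $h$. In (8), the terms with $k\ge3$ are $O(h^2)$. For $k=2$, write
$$(\mathcal L_{s,B}^2-\mathcal L^2)f=\mathcal L(\xi_{s,B}\cdot Df)+\xi_{s,B}\cdot D\mathcal L_{s,B}f.$$
By (1), the first summand averages to $\mathcal L(\eta_s\cdot Df)$, and the second equals $\eta_s\cdot D\mathcal L_{s,B}f$ at $x_s$. Both contribute $|\eta_s|\,O(1)$ at $x_s$, which proves (8).

**Step 2: summing over epochs.** For $s\le t<s+m$, expand $H_s(x_{t+1})$ about $x_t$ with a second-order remainder. By (5), (7), the bound for $\mathcal V$ on segments and the conditional Cauchy–Schwarz inequality,
$$\mathbb E[H_s(x_{t+1})-H_s(x_t)\mid\mathcal G_t]=r_s\,O(h).$$
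Sum over $s\le t<l$, add (8), and condition on $\mathcal F_s$. The term $\eta_s\cdot Df(x_s)$ drops out because $\mathbb E[\eta_s\mid\mathcal F_s]=0$. Hölder's inequality gives $\|r_s\,O(1)\|\le C\kappa$, so
$$\big\|\mathbb E[H_s(x_l)\mid\mathcal F_s]\big\|\le C\kappa mh.$$
Also $\|H_s(x_l)\|\le C\kappa$, by (7).

Now apply Lemma 1 to the sums of $H_s(x_l)$ over each epoch, with the filtration $\mathcal F_0,\mathcal F_m,\mathcal F_{2m},\dots$. The epoch lengths, including a possibly shorter last one, have sum $L$ and sum of squares at most $mL$. Hence $\bar H=\frac1L\sum_{l<L}H_s(x_l)$ satisfies
$$\|\bar H\|\le C\kappa\big(\sqrt{m/L}+mh\big).$$
If $mh\le1$, this is at most $CR$, because $m/L\le1/(Lh)$ and $\kappa\le C$. If $mh>1$, the triangle inequality gives $\|\bar H\|\le C\kappa=C\varepsilon$. In both cases,
$$\|\bar H\|\le CR.\tag{9}$$

**Step 3: summing over steps.** Put
$$Y_l=f(x_{l+1})-f(x_l)-\sum_{k=1}^q\frac{h^k}{k!}\mathcal L^kf(x_l)-hH_s(x_l).$$
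The mean value theorem, (5) and (7) give $\|Y_l\|\le C\sqrt h$. Averaging (4) over $B_l$ gives $\mathbb E[Y_l\mid\mathcal F_l^+]=O(h^{q+1})$. By Lemma 1,
$$\Big\|\frac1{Lh}\sum_{l<L}Y_l\Big\|\le C\big((Lh)^{-1/2}+h^q\big).$$
The differences of $f$ in this sum telescope to $f(x_L)-f(x_0)=O(1)$. Using (9) and $Lh\ge1$, we obtain
$$\|\langle\mathcal Lf\rangle\|\le C(R+h^q)+\sum_{k=2}^qh^{k-1}\|\langle\mathcal L^kf\rangle\|.$$
For $q=1$ the last sum is empty. Otherwise, case $q-k+1$ of (6) gives $\|\langle\mathcal L^kf\rangle\|\le C(R+h^{q-k+1})$. This proves (6). ∎

**Proof of Corollary 5.** By Lemma 3, $(A_M-\lambda_M+mh)/L\ge0$, so it may be added to the bound of Theorem 4. In case 1, $\varepsilon\le Cmh$. In case 2, $\varepsilon=\min\{h,mh^2\}$. In case 3, $\varepsilon^2\le C/(Lh)$. Each time, $\varepsilon^2$ is absorbed by a term of (2). ∎

## Appendix D. Discussion of the Statement of Chen et al. (2017)

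**The constants.** Expanding the square in $S$ gives
$$S=\sum_{i,j}\alpha_i\cdot\alpha_j-\frac{2N}{N-1}\sum_{i<j}\alpha_i\cdot\alpha_j.$$
Thus $A_l$ in (3) is exactly their $A_l$. Likewise, $-\lambda_l$ is the main term in the last display of their proof, where $\beta_{li}=\alpha_i(\theta_s)$. The formula for $\lambda_l$ in their theorem has the opposite sign on the first sum, and $\beta_{li}^T\beta_{li}$ in place of $\beta_{li}^T\beta_{lj}$. We follow their proof. The counterexamples apply to either formula, since $\lambda_M/L\to0$ in both cases.

**Correlation within an epoch.** For distinct $l,l'$ in one epoch, $\mathbb E[\xi_l\cdot\xi_{l'}]=\mathbb E|\eta_s|^2$. In model (a) below, $S$ is constant and $\xi_l=\eta_s$. If $m$ divides $L$, then
$$\Big\|\frac1L\sum_{l<L}\xi_l\Big\|^2=\frac mL\Big(\frac N{n_1}-1\Big)S.$$
For standard SG-MCMC with minibatches of size $n_2$, the same quantity is $\frac1L(N/n_2-1)S$. So $n_1>n_2$ lowers the variance of each gradient in this model, but need not lower the accumulated error.

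## Appendix E. Details of the Examples

In both models $\mathcal Lf=-\theta f'+f''$, $\bar\phi=1$, $\psi=-\theta^2/2$, $\mathcal V=1+|\theta|$ and $\theta_0=0$. The $\zeta_l$ are independent standard normal variables.

All drifts are affine, and all functions in Assumption 2 are polynomials. Given the moment bounds checked below, (4) follows for the exact integrator, at every order, by iterating Dynkin's formula. For the Euler integrator it follows with $K=1$ by direct expansion. Since the MSE is at least the squared bias, it suffices to bound the bias from below.

**Proof of Proposition 6(a).** Take the prior $\mathcal N(0,N+1)$ and the likelihood $d_i\sim\mathcal N(\theta,N+1)$, with observations that sum to zero and are not all zero. Then $e_B$ does not depend on $\theta$, so $\xi_{s,B}=\eta_s$. The $\eta_s$ are i.i.d., bounded and centered, with variance $\sigma^2>0$. The update is
$$\theta_{l+1}=\gamma\theta_l+(1-\gamma)\eta_s+b\zeta_l,$$
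where $(\gamma,b^2)=(e^{-h},1-e^{-2h})$ for the exact integrator and $(1-h,2h)$ for Euler.

Write $\theta_l=Z_l+X_l$ for the independent, centered contributions of $\zeta$ and $\eta$. The variable $Z_l$ is Gaussian, with variance increasing to $b^2/(1-\gamma^2)\in[1,2]$, and $|X_l|\le\max|\eta_s|$. Hence all moments are uniformly bounded.

For $0\le j\le m$ we have $X_{s+j}=\gamma^jX_s+(1-\gamma^j)\eta_s$, with independent summands. Taking $j=m$ and using $0\le\gamma\le e^{-h}$, we find that as $s\to\infty$,
$$\mathbb EX_s^2\to v=\sigma^2\frac{1-\gamma^m}{1+\gamma^m}\ge\sigma^2\tanh\frac{mh}2.$$
Since $v\le\sigma^2$,
$$\mathbb EX_{s+j}^2\to\gamma^{2j}v+(1-\gamma^j)^2\sigma^2\ge v/2.$$
The limiting bias is therefore at least $\frac12\sigma^2\tanh(mh/2)\ge\frac15\sigma^2\min\{1,mh\}$. ∎

**Proof of Proposition 6(b).** Take the prior $\mathcal N(0,2)$ and two Gaussian observations of $\theta$, both equal to $0$, with precisions $1/8$ and $3/8$. The stochastic gradient is $-\theta_l-a(\theta-\theta_l)$, where $a$ is drawn uniformly from $\{3/4,5/4\}$ at each step. Exact integration gives
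$$\theta_{l+1}=(1-w)\theta_l+\sqrt{w(2-aw)}\,\zeta_l,\qquad w=\frac{1-e^{-ah}}a\in(0,1).$$
Given the minibatches, $\theta_l$ is a centered Gaussian whose variance satisfies $v_{l+1}\le(1-w)v_l+2w$. So $v_l\le2$, and all moments are uniformly bounded.

Solving the linear recursion for $\mathbb E\theta_l^2$ and using $w^2=h^2-ah^3+O(h^4)$, we obtain
$$\lim_{l\to\infty}\mathbb E\theta_l^2-1=\frac{\mathbb E[(1-a)w^2]}{\mathbb E[2w-w^2]}=\frac{h^2}{32}+O(h^3).\qquad∎$$
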